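# Linear stochastic fluid networks in tandem: binding nodes and the cost of rare-event simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unmodulated, initially empty linear stochastic fluid network consisting of $L$ unit-rate nodes in series. The input is compound Poisson, with a job-size moment generating function that is finite near the origin and diverges at the end of its domain. The event of interest is that at time $t$ all nodes exceed a common level above their stationary mean. When the arrival rate and the level are scaled by $n\to\infty$, importance sampling by exponential twisting needs of the order of $n^{D/2}$ runs, where $D$ is the number of positive entries of the twist. We determine $D$ up to constant factors, uniformly in $L$ and $t$. It equals $1$ if $t\leqslant L/{\rm e}$. It is of order $L^{2/3}$ if $t\geqslant\tau L$ for a fixed $\tau>1/{\rm e}$, steady state included. In general it is of order $L_t^{2/3}$, for an explicit effective length $L_t$.

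## 1. Introduction

A *linear stochastic fluid network* [11] stores fluid in $L$ nodes. Fluid enters in jobs of random size, at the epochs of a Poisson process. Every node drains at a rate proportional to its content, and its output is passed on to other nodes or leaves the system.

Boxma, Cahen, Koops and Mandjes [2] studied the probability that at time $t$ every node exceeds a given level, with the arrival rate and the levels multiplied by a large parameter $n$. They estimate it by importance sampling with an exponential twist $\boldsymbol\vartheta^\star\in[0,\infty)^L$. Without modulation, the number of runs needed for a given precision grows as $n^{D/2}$, where $D$ counts the positive entries of $\boldsymbol\vartheta^\star$ [2, Prop. 2]. We call the corresponding nodes *binding*. The number $D$ is defined through an $L$-dimensional optimization problem. To our knowledge, nothing beyond $1\leqslant D\leqslant L$ is known about it in large networks.

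In this paper we ask how many nodes of a long tandem are binding. There are two natural guesses. One is $L$, as every node imposes its own constraint. The other is $\sqrt L$: a job that has reached node $\ell$ is spread over about $\sqrt\ell$ nodes, so that the tandem consists of about $\sqrt L$ weakly dependent stretches. Neither guess is correct.

Let the nodes $0,\ldots,L-1$ all have rate $1$, and define the *effective length*
$$L_t:=\#\left\{\ell\in\{0,\ldots,L-1\}:\ \frac{t^\ell}{\ell!}\leqslant\frac{t^{L-1}}{(L-1)!}\right\},\qquad L_\infty:=L.\tag{1}$$
This counts the nodes in which a job that arrived at time $0$ has, at time $t$, no more fluid than in the last node. For a common level above the stationary mean, and under the light-tail assumption of Section 2.1, we prove that
$$c\,L_t^{2/3}\leqslant D\leqslant C\,L_t^{2/3}\qquad\text{for all }L\geqslant1\text{ and }t\in(0,\infty],\tag{2}$$
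with positive constants that depend on neither $L$ nor $t$.

In particular there is a transition at $t=L/{\rm e}$, well before the mean traversal time $L$. Up to that horizon $D=1$, and of the order of $\sqrt n$ runs suffice, as for a single node. For $t\geqslant\tau L$ with $\tau>1/{\rm e}$ fixed, the exponent of $n$ is of order $L^{2/3}$. Formula (2) also describes the window in between.

The proof has three parts.

- We locate the binding nodes. The last node is always binding, and the others lie in an initial segment whose length $K$ is of order $L_t$.
- We show that the twist, as a function of the age of a job, is constant up to errors $\exp(-cK^{1/3})$ on most of $[0,K]$. A function this flat needs many binding nodes.
- We show that its oscillations cannot be much smaller than that, which limits their number.

Index sets of binding constraints are familiar from Gaussian tail asymptotics [8], and from high minima of smooth Gaussian processes on a fixed interval [3]. The closest work on their *size* comes from information theory. The optimal input of a Gaussian channel with amplitude bound $A$ is discrete, and Abbott and Machta [1] predicted that it has of the order of $A^{4/3}$ atoms. Dytso *et al.* [5] obtained the upper bound $O(A^2)$ by combining sign-change arguments with the counting of zeros of an analytic function. Wang *et al.* [14] obtained a lower bound from the fact that a nearly flat mixture needs many atoms. We use both ideas. A lower bound of order $A^{4/3}$ is proved in [7]; see [15, 16] for further work on the asymptotics of the support size.

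Our exponent matches that law with $A=\sqrt{L_t}$, but (2) does not follow from those results. Here the atoms are confined to a lattice, the kernel is not translation invariant, and the objective depends on a general job-size distribution. In addition, the finite horizon can make the last entry of the twist exponentially large. The main new tool is a localization inequality for ratios of generalized Vandermonde determinants (Lemma 6).

Section 2 introduces the model and the change of measure. Sections 3, 4 and 5 contain the three parts of the proof, and Section 6 concludes. Two lemmas on determinants are proved in Appendix A.

## 2. Tandem network, role of the binding nodes

### 2.1. Preliminaries

Jobs arrive at node $0$ according to a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $B\geqslant0$, with $\mathbb EB>0$ and $\beta(s):=\mathbb E\,{\rm e}^{sB}$. Node $\ell$ drains into node $\ell+1$ at rate $1$; any other common rate reduces to this one by a change of time unit. Of a job of age $u$, the fraction
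$$\pi_\ell(u):={\rm e}^{-u}u^\ell/\ell!$$
is in node $\ell$. The system starts empty, so the content of node $\ell$ at time $t$ is $\sum_jB_j\pi_\ell(U_j)$, where the ages $U_j$ form a Poisson process on $(0,t)$. The choice $t=\infty$ gives the steady state. The joint moment generating function $M$ satisfies [11, Thm. 5.1]
$$\log M(\boldsymbol\vartheta)=\lambda\int_0^t\big(\beta(g_{\boldsymbol\vartheta}(u))-1\big)\,{\rm d}u,\qquad g_{\boldsymbol\vartheta}:=\sum_{\ell=0}^{L-1}\vartheta_\ell\pi_\ell.$$

**Assumption.** We have $\bar s:=\sup\{s:\beta(s)<\infty\}\in(0,\infty]$, and $\beta(s)\to\infty$ as $s\uparrow\bar s$. The level $a$ exceeds the stationary mean $m:=\lambda\,\mathbb EB$.

This covers bounded, gamma and phase-type job sizes. Let $\gamma\in(0,\bar s)$ solve $\lambda\beta'(\gamma)=a$. Except in Section 2.3, $c$ and $C$ are positive constants that depend only on $\lambda$, $a$ and the law of $B$; they may change from line to line. For $0\leqslant s<\bar s$ we have $\beta'(s)\geqslant c\,{\rm e}^{cs}$, and in particular $\beta'(s)\geqslant cs$.

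Each $\pi_\ell$ is a probability density, with $\pi_\ell'=\pi_{\ell-1}-\pi_\ell=(\ell/u-1)\pi_\ell$. The ratio $\pi_k/\pi_\ell$ is increasing if $k>\ell$. Stirling's formula gives
$$\frac{c}{\sqrt{\ell+1}}\,{\rm e}^{-(\ell-u)^2/u}\leqslant\pi_\ell(u)\leqslant\frac{C}{\sqrt{\ell+1}}\,{\rm e}^{-(\sqrt\ell-\sqrt u)^2}.\tag{3}$$
For complex $\zeta$,
$$|\pi_\ell(\zeta)|={\rm e}^{|\zeta|-\operatorname{Re}\zeta}\,\pi_\ell(|\zeta|),\qquad\text{and}\qquad|\zeta|-\operatorname{Re}\zeta\leqslant\varrho^2/r\ \text{ if }\ |\zeta-r|\leqslant\varrho\leqslant r/2.\tag{4}$$
By (4) and Cauchy's estimate, the first two derivatives at $u$ of a nonnegative combination of the $\pi_\ell$ are bounded by $C$ times its maximum over $[0,u+1]$.

### 2.2. Tail probabilities, change of measure

Let $\boldsymbol Y_n$ be the vector of contents at time $t$ when the arrival rate is $n\lambda$, and let
$$p_n(a):=\mathbb P\big(Y_n^{(\ell)}\geqslant na\ \text{ for }\ell=0,\ldots,L-1\big).$$
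The twist $\boldsymbol\vartheta^\star$ of [2] maximizes $a\sum_\ell\vartheta_\ell-\log M(\boldsymbol\vartheta)$ over $\boldsymbol\vartheta\geqslant\boldsymbol0$. This function is strictly concave and upper semicontinuous, and it tends to $-\infty$ at infinity. So the maximizer exists and is unique. We call the maximum $I(a)$, and write
$$\vartheta_\ell:=\vartheta^\star_\ell,\qquad g:=g_{\boldsymbol\vartheta^\star},\qquad\Theta:=\{\ell:\vartheta_\ell>0\},\qquad D:=\#\Theta.$$

We have $\sup_{[0,t]}g<\bar s$. Otherwise $\bar s<\infty$ is attained by $g$ at some $u_0$. As $g$ is Lipschitz and $\beta$ diverges at $\bar s$, the function $\beta'(g)$ is then not integrable near $u_0$. The derivative of the objective along $x\boldsymbol\vartheta^\star$ would tend to $-\infty$ as $x\uparrow1$, contradicting optimality.

Put $\varphi:=\lambda\beta'(g)$ on $(0,t)$ and $\varphi:=0$ on $[t,\infty)$. The optimality conditions read
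$$b_\ell:=\int_0^\infty\pi_\ell\,\varphi\,{\rm d}u\geqslant a\quad(0\leqslant\ell\leqslant L-1),\qquad b_\ell=a\quad(\ell\in\Theta).\tag{5}$$
Since $a>m$, the set $\Theta$ is not empty.

Under the twisted measure $\mathbb Q$ the ages have intensity $n\lambda\beta(g(u))$, and the size of a job of age $u$ is twisted by $g(u)$. Then $\boldsymbol Y_n$ is a sum of $n$ i.i.d. vectors with mean $\boldsymbol b$, and the likelihood ratio is
$$\mathscr L={\rm e}^{-nI(a)}\exp\Big(-\sum_{\ell\in\Theta}\vartheta_\ell\big(Y^{(\ell)}_n-na\big)\Big).$$

### 2.3. Efficiency properties of importance sampling procedure

Let $\mathbb I$ be the indicator of the overflow event. The number of runs $\Sigma_n$ needed for a given relative precision is a fixed multiple of ${\rm Var}_{\mathbb Q}(\mathscr L\,\mathbb I)/p_n(a)^2$. Its order is derived in [2] from the results of [4]. We include a short argument that also allows for nodes with $\vartheta_\ell=0$ and $b_\ell=a$.

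Consider sums $S_n$ of i.i.d. vectors in $\mathbb R^k$ with finite variance, whose characteristic function has modulus below $1$ outside the origin. Stone's theorem [13] states that, uniformly in $x$,
$$\mathbb P\big(S_n\in x+[0,1)^k\big)=n^{-k/2}\Big(\phi\big((x-\mathbb ES_n)/\sqrt n\big)+o(1)\Big),$$
where $\phi$ is the limiting normal density. Under $\mathbb Q$ the modulus at $\boldsymbol\xi\neq\boldsymbol0$ is
$$\exp\Big(-\lambda\int_0^t\mathbb E\big[{\rm e}^{Bg(u)}\big(1-\cos(Bg_{\boldsymbol\xi}(u))\big)\big]{\rm d}u\Big)<1,$$
because $g_{\boldsymbol\xi}$ is analytic and not constant.

Apply the theorem to the coordinates in $\Theta$, and sum over unit cubes. This bounds ${\rm e}^{jnI(a)}\,\mathbb E_{\mathbb Q}(\mathscr L^j\,\mathbb I)$, for $j=1,2$, by a multiple of $n^{-D/2}$. For a matching lower bound, apply it to the whole vector. Keep only the cubes with $x_\ell=na$ for $\ell\in\Theta$ and $x_\ell\in nb_\ell+\{0,\ldots,\lfloor\sqrt n\rfloor\}$ otherwise. We obtain the following.

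**Proposition 1** (cf. [2, Prop. 2]). *Fix $L$ and $t$. As $n\to\infty$, $p_n(a)$ is of order $n^{-D/2}{\rm e}^{-nI(a)}$ and $\Sigma_n$ is of order $n^{D/2}$, with constants that may depend on $L$ and $t$.*

## 3. Location of the binding nodes

### 3.1. Sign changes

By Descartes' rule [12, Part V], a nonzero sum $\sum_jc_ju^{y_j}$ with increasing real exponents has at most as many positive zeros, counted with multiplicity, as $(c_j)$ has sign changes. Hence, given $y=(y_0<\cdots<y_k)$ and a set $Z$ of $k$ positive numbers, there is a unique sum $P_{y,Z}$ with exponents $y$ and top coefficient $1$ that vanishes on $Z$. Its positive zeros are simple and are exactly the points of $Z$. Its coefficients alternate strictly in sign.

Put $\eta_\ell:=\vartheta_{\ell+1}-\vartheta_\ell$ with $\vartheta_L:=0$, so that $g'=\sum_{\ell<L}\eta_\ell\pi_\ell$. The signed measure ${\rm d}\varphi$ has density $wg'$ on $(0,t)$, where $w:=\lambda\beta''(g)\geqslant c$. If $t<\infty$ it also has a negative atom at $t$. For $\ell\leqslant L-2$, integration by parts and (5) give
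$$V_\ell:=\int u\,\pi_\ell(u)\,{\rm d}\varphi(u)=(\ell+1)(b_{\ell+1}-b_\ell),\qquad\eta_\ell V_\ell\leqslant0.\tag{6}$$
The inequality holds because $\eta_\ell(b_{\ell+1}-b_\ell)=-\vartheta_{\ell+1}(b_\ell-a)-\vartheta_\ell(b_{\ell+1}-a)$.

Split the nonzero entries of $(\eta_\ell)$ into maximal blocks of constant sign, numbered $0,\ldots,N$. Let $s_j$ be the last index of block $j$, and $s_{-1}:=-1$. The last block is negative and $s_N=\max\Theta$. By (6),
$$(-1)^{N-j}V_{s_j}\geqslant0\qquad\text{whenever }s_j\leqslant L-2.\tag{7}$$

By the sign changes of ${\rm d}\varphi$ we mean those of $g'$ in $(0,t)$, together with $t$ if $t<\infty$ and $g'>0$ just left of $t$. Their number $N'$ is at most $N$, as $g'$ is eventually negative. It has the parity of $N$, because ${\rm d}\varphi$ and $(\eta_\ell)$ begin with the same sign and both end negative.

**Lemma 1.** *(i) The function $g-\gamma$ has at least $D-1$ zeros in $(0,t)$, and $D-2\leqslant N\leqslant2D$.*

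*(ii) Node $L-1$ is binding.*

*(iii) If $N\geqslant2$, then $g'$ has exactly $N$ positive zeros $z_1<\cdots<z_N$, all simple. The sign changes of ${\rm d}\varphi$ are $z_1,\ldots,z_{N-1}$ and $\min\{z_N,t\}$.*

*(iv) If $N\geqslant2$ and $0\leqslant j\leqslant N$, then $\{s_{j-1}+1,\ldots,s_j+1\}$ consists of at most three binding nodes and at most one run of consecutive indices outside $\Theta$.*

*Proof.* By (5), $\varphi-a$ is orthogonal on $(0,\infty)$ to $\pi_\ell$ for all $\ell\in\Theta$. If it had fewer than $D$ sign changes, some $P_{y,Z}$ with exponents in $\Theta$ would change sign at the same points, which is impossible. At most one of the sign changes is at $t$. Rolle's theorem now gives $N\geqslant D-2$. As $(\eta_\ell)$ has at most $2D$ nonzero entries, (i) follows.

The other parts rest on one observation:
$$\text{if }y_0<\cdots<y_k\leqslant L-2\text{ and }(-1)^{k-i}V_{y_i}\geqslant0\text{ for all }i,\text{ then }N'\geqslant k+1.\tag{8}$$
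Suppose instead that $N'\leqslant k$. Let $P$ have top coefficient $1$, the largest $N'+1$ of the $y_i$ as exponents, and the sign changes of ${\rm d}\varphi$ as zeros. Then $P\,{\rm d}\varphi\leqslant0$, so $\int u{\rm e}^{-u}P\,{\rm d}\varphi<0$. Expanding $P$ shows that the same integral is nonnegative. This proves (8).

If $s_N\leqslant L-2$, then (8) applied to $s_0,\ldots,s_N$ gives $N'>N$. This proves (ii). Applied to $s_0,\ldots,s_{N-2}$ it gives $N'\geqslant N-1$, so $N'=N$ by parity. This proves (iii).

Finally, $\vartheta_\ell$ is monotone on the set in (iv), so the binding nodes there form an initial or a final run. Four of them would give two indices strictly between $s_{j-1}$ and $s_j$ at which $V_\ell=0$. Adding these two to $s_0,\ldots,s_{N-2}$, we would get $N'>N$ from (8). ∎

### 3.2. Bounds on the twist

Let $K$ be the largest binding node other than $L-1$, with $K:=-1$ if there is none. Write
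$$g=g_0+g_1,\qquad g_0:=\sum_{\ell\leqslant K}\vartheta_\ell\pi_\ell,\qquad g_1:=\vartheta_{L-1}\pi_{L-1}.$$
If $K\geqslant0$ and $t<\infty$, then
$$K+1<t\qquad\text{and}\qquad\pi_K(t)<\pi_{L-1}(t).\tag{9}$$
Indeed, if the first inequality failed, then $\pi_K>\pi_{K+1}$ on $(0,t)$. If the second failed, then $\pi_K>\pi_{L-1}$ on $(0,t)$. Either way $b_K>a$, contrary to (5).

**Lemma 2.** *We have $\vartheta_\ell\leqslant C\sqrt{\ell+1}$ for $\ell\leqslant K$, and*
$$g_0(u)\leqslant C\,{\rm e}^{-d(u)^2/2},\qquad d(u):=\min_{\ell\in\Theta,\,\ell\leqslant K}\big|\sqrt\ell-\sqrt u\big|.\tag{10}$$
*Moreover $g_0\leqslant\gamma_1$, for a constant $\gamma_1<\bar s$ independent of $L$ and $t$.*

*Proof.* Let $\ell\leqslant K$ be binding. The interval $[\ell+1-\frac12\sqrt{\ell+1},\ell+1]$ lies in $(0,t)$. On it, (3) gives $\pi_k\geqslant c/\sqrt{\ell+1}$ whenever $|\sqrt k-\sqrt\ell|\leqslant1$. Since $\varphi\geqslant cg_0$ on $(0,t)$ and $b_\ell=a$, the $\vartheta_k$ with such $k\leqslant K$ sum to at most $C\sqrt{\ell+1}$.

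Thus, for every integer $i\geqslant0$, the $\vartheta_k$ with $k\leqslant K$ and $i\leqslant\sqrt k<i+1$ sum to at most $C(i+1)$. Summing over $i$ with (3), we obtain
$$g_0(u)\leqslant C\max_{\ell\in\Theta,\,\ell\leqslant K}\big(\sqrt{\ell+1}\,\pi_\ell(u)\big)^{1/2},\tag{11}$$
and hence (10). This completes the proof if $\bar s=\infty$.

Let $\bar s<\infty$, and let $g_0$ attain its maximum at $u_0\leqslant K$. We may assume $g_0(u_0)\geqslant\bar s/2$. By (11), some binding $\ell\leqslant K$ has $\pi_\ell(u_0)\geqslant c/\sqrt{\ell+1}$, and then $|\sqrt\ell-\sqrt{u_0}|\leqslant C$. With a smaller $c$, this lower bound persists on $[u_0,u_0+1]$ if $u_0\leqslant1$, and on $[u_0-\frac12\sqrt{u_0},u_0]$ otherwise.

By (4) and Cauchy's estimate, $|g_0'(u)|\leqslant C/\sqrt{u+1}$. Therefore
$$a=b_\ell\geqslant c\int_0^{c}\beta'\big(g_0(u_0)-x\big)\,{\rm d}x\geqslant c\,\big(\beta(g_0(u_0))-\beta(\bar s-c)\big).$$
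So $\beta(g_0(u_0))\leqslant C$, and the last claim follows. ∎

### 3.3. Effective length

By (9), all of $0,\ldots,K$ are counted in (1), so $D\leqslant K+2\leqslant L_t$. For $L\geqslant2$ we have $(L-1)!>(L/{\rm e})^{L-1}$. As $t^\ell/\ell!$ is log-concave in $\ell$, it follows that $L_t=1$ for $t\leqslant L/{\rm e}$.

We now show that $K\geqslant cL_t$ once $L_t$ is large. In this argument $o(1)$ refers to $L_t\to\infty$. Put $t_0:=\min\{t,L/2\}>L/{\rm e}$, and let $\ell_0$ be the largest $\ell\leqslant t_0$ with $\pi_\ell(t_0)\leqslant\pi_{L-1}(t_0)$. If $t_0=t$, then $\ell_0=L_t-2$. If $t_0=L/2$, then $\ell_0\geqslant cL$ by Stirling's formula.

Take $\ell:=\lfloor\ell_0/4\rfloor$, and suppose that $K<\ell/2$. We split the integral $b_\ell$ at $u_0:=t_0-5\log L\geqslant L/3$.

∘ For $u\geqslant u_0$,
$$\frac{\pi_\ell(u)}{\pi_{L-1}(u)}\leqslant\Big(\frac{t_0}{u_0}\Big)^L\frac{\pi_\ell(t_0)}{\pi_{2\ell}(t_0)}\leqslant L^{15}\Big(\frac{2\ell}{t_0}\Big)^\ell=o(1).$$
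For the last step, distinguish $\ell\leqslant\sqrt L$ from $\ell>\sqrt L$, and use $2\ell/t_0\leqslant\frac12$. As $b_{L-1}=a$, this range contributes $o(1)$.

∘ On $[t_0-1,t_0]$ we have $\pi_{L-1}\geqslant{\rm e}^{-CL}$. So $b_{L-1}=a$ and the exponential growth of $\beta'$ give $g_1(t_0-1)\leqslant CL$. Since $(\log g_1)'\geqslant\frac12$ on $(0,t_0]$, we get $g_1=o(1)$ on $[0,u_0]$. By Lemma 2, $\varphi\leqslant C$ on that interval, and $g=o(1)$ on its part beyond $3\ell/4$. This range therefore contributes at most $m+o(1)$.

Together these give $b_\ell<a$, contradicting (5). We have proved the following.

**Proposition 2.** *For all $L$ and $t$ we have $\Theta\subseteq\{0,\ldots,K\}\cup\{L-1\}$, where $cL_t\leqslant K+2\leqslant L_t$. If $t\leqslant L/{\rm e}$, then only the last node is binding.*

## 4. Number of binding nodes, lower bound

### 4.1. Preliminaries

By Proposition 2 it remains to show that $D$ is of order $K^{2/3}$, and we may assume that $K$ exceeds a large constant. From now on $o(1)$ refers to $K\to\infty$, uniformly in $L$ and $t$. We write $\mathscr E$ for any factor $\exp(C\log^2K)$, and put
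$$\kappa:=\sqrt K\log K,\qquad K_1:=K-\kappa.$$

The function $g_1$ increases on $[0,L-1]$. Restricting the integral $b_K=a$ to $[K-\sqrt K,K]$ thus gives $g_1(K-\sqrt K)\leqslant C$. Hence $g_1\leqslant C\sqrt K\,\pi_K$ on $[0,K-\sqrt K]$. By (3) and Cauchy's estimate,
$$g_1(u)+|g_1'(u)|\leqslant C\,{\rm e}^{-(K-u)^2/(5K)}\qquad(0\leqslant u\leqslant K_1).\tag{12}$$
With Lemma 2, this shows that $g$, $\varphi$ and $w$ are at most $C$ on $[0,K_1]$.

For $\ell\leqslant K$, the ratio $\pi_\ell/\pi_K$ is nonincreasing. So (3) gives
$$\int_{K_1}^\infty\pi_\ell\,\varphi\,{\rm d}u\leqslant a\,\frac{\pi_\ell(K_1)}{\pi_K(K_1)}\leqslant{\rm e}^{2\log^2K}\pi_\ell(K_1).\tag{13}$$
If $\ell\leqslant K-10\kappa$, the right-hand side is $o(1)$. So is the mass of $\pi_\ell$ outside the set $|\sqrt u-\sqrt\ell|\leqslant\log K$. Since $b_\ell\geqslant a>\lambda\beta'(\gamma/2)$, we conclude:
$$\text{for each integer }\ell\in[0,K-10\kappa]\text{ there is }u\text{ with }|\sqrt u-\sqrt\ell|\leqslant\log K\text{ and }g(u)\geqslant\gamma/2.\tag{14}$$
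By (10) and (12), such a point has $d(u)\leqslant C$. Hence every run of non-binding nodes in $[0,K]$ has length at most $C\kappa$.

We also use the two-constants theorem, in the following form.

**(T)** *There is an absolute $\varepsilon_0\in(0,1)$ with this property. Let $H$ be entire and $\chi>0$. If $|H|\leqslant{\rm e}^{2\chi}$ on the disc $|\zeta-r|\leqslant\varrho$ and $|H|\leqslant{\rm e}^{-\chi}$ on the radius $[r-\varrho,r]$, then $|H|\leqslant{\rm e}^{-\chi/2}$ on $|\zeta-r|\leqslant\varepsilon_0\varrho$.*

It holds because, in the slit disc, the slit has harmonic measure at least $5/6$ at all points close enough to the center.

### 4.2. Flatness of the twist

The next lemma is an energy estimate with an exponential weight, in the style of Agmon's decay estimates. What makes it work here is that weighting the nodes geometrically amounts to dilating the age variable.

**Lemma 3.** *There is a constant $c_0\in(0,1]$ such that, with $\sigma:=c_0K^{-2/3}$,*
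$$|g'(u)|\leqslant\mathscr E\,{\rm e}^{-\sigma(K-u)/2}\qquad(1\leqslant u\leqslant K_1).$$

*Proof.* Let $h:=\sum_{\ell<K}\eta_\ell\pi_\ell$, whose coefficients are at most $C\sqrt K$ in absolute value. The difference $g'-h=g_1'-\vartheta_K\pi_K$ obeys the bound in (12). With $\rho:={\rm e}^{-\sigma}$, define
$$\psi(u):=\sum_{\ell<K}\rho^\ell\eta_\ell\,u\,\pi_\ell(u)=u\,{\rm e}^{-(1-\rho)u}h(\rho u).$$
By (6), $\int\psi\,{\rm d}\varphi\leqslant0$.

Note that $\sigma\kappa$ and $\sigma^2K$ are $o(1)$, and that $u\pi_\ell=(\ell+1)\pi_{\ell+1}$. Integration by parts and (13) give
$$\Big|\int_{(K_1,\infty)}\psi\,{\rm d}\varphi\Big|\leqslant\mathscr E\sum_{\ell\geqslant0}\rho^\ell\pi_\ell(K_1)=\mathscr E\,{\rm e}^{-(1-\rho)K_1}\leqslant\mathscr E\,{\rm e}^{-\sigma K}.$$
Since $|h|\leqslant C\sqrt K$ on $[0,\infty)$, the integrals $\int_0^{K_1}|(g'-h)\psi|\,{\rm d}u$ and $\int_{K_1}^\infty|h\psi|\,{\rm d}u$ obey the same bound. Let $\bar w:=w$ on $(0,K_1]$ and $\bar w:=1$ beyond, so that $c\leqslant\bar w\leqslant C$. We have shown that $\int_0^\infty\bar wh\psi\,{\rm d}u\leqslant\mathscr E{\rm e}^{-\sigma K}$.

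Substitute $u={\rm e}^x$, and put $f(x):=u\,h(u)\,{\rm e}^{-\alpha u}$ with $\alpha:=(1-\rho)/(1+\rho)=\tanh(\sigma/2)$. The last inequality becomes
$$\int_{\mathbb R}\bar w({\rm e}^x)\,f(x)f(x-\sigma)\,{\rm d}x\leqslant\mathscr E\,{\rm e}^{-\sigma K}.\tag{15}$$

For $|y|\leqslant\sqrt\sigma/2$, (4) gives $|f(x+{\rm i}y)|\leqslant C\sqrt K\,u\,{\rm e}^{-\sigma u/8}$. Shifting the contour and using Plancherel's theorem, we get $\int|\hat f(\xi)|^2{\rm e}^{\sqrt\sigma|\xi|}{\rm d}\xi\leqslant\mathscr E$. Splitting at $|\xi|=\sqrt\sigma K$ yields, in $L^2$-norms,
$$\|f'\|^2\leqslant\sigma K^2\big(\|f\|^2+\mathscr E{\rm e}^{-\sigma K}\big).$$
Since $\|f-f(\cdot-\sigma)\|\leqslant\sigma\|f'\|$, inequality (15) implies
$$c\,\|f\|^2\leqslant\mathscr E{\rm e}^{-\sigma K}+C\sigma^{3/2}K\big(\|f\|^2+\mathscr E{\rm e}^{-\sigma K}\big).$$

Here $c$ and $C$ are the bounds on $\bar w$, and $\sigma^{3/2}K=c_0^{3/2}$. For small $c_0$ the term in $\|f\|^2$ can be absorbed on the left. Then $\|f\|^2$ and $\|f'\|^2$ are at most $\mathscr E{\rm e}^{-\sigma K}$, and hence so is $\sup f^2$. As $\alpha\leqslant\sigma/2$, this proves the claim for $h$. The bound on $g'-h$ gives it for $g'$. ∎

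### 4.3. Gaps between binding nodes

Fix $r\in[K^{1/3},K-K^{4/5}]$, and put $\chi:=\sigma(K-r)/4$ and $\varrho:=\sqrt{\chi r}$. Then $\chi\geqslant cK^{2/15}$ and $\varrho\leqslant\min\{r/2,K^{2/3}\}$. By Lemma 3 and (14), $g(r)\geqslant\gamma/3$.

By Lemma 3 and (4), statement (T) applies to $g-g(r)$. With the Schwarz lemma we obtain
$$\Big|\frac{g(r{\rm e}^{{\rm i}y})}{g(r)}-1\Big|\leqslant C\,{\rm e}^{-\chi/2}\,\frac{|y|}{y_1}\qquad\text{for }|y|\leqslant y_1:=\varepsilon_0\sqrt{\chi/r}.\tag{16}$$

Now compare two distributions on the nonnegative integers: the Poisson distribution $\pi_\ell(r)$, and the distribution $\vartheta_\ell\pi_\ell(r)/g(r)$, which is carried by $\Theta$. The characteristic function of the second is that of the first multiplied by $g(r{\rm e}^{{\rm i}y})/g(r)$. Add an independent uniform variable on $[0,1]$ to both, so that the first gets a density bounded by $C/\sqrt r$.

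Esseen's inequality [6, Section XVI.3] bounds the distance between distribution functions $F_1,F_2$ with characteristic functions $\hat F_1,\hat F_2$:
$$\sup|F_1-F_2|\leqslant C\int_{-y_1}^{y_1}\frac{|\hat F_1(y)-\hat F_2(y)|}{|y|}\,{\rm d}y+\frac{C\sup F_1'}{y_1}.$$
By (16), the right-hand side is at most $C/\sqrt\chi$.

A run of $\Delta$ non-binding nodes in $[r,r+\sqrt r]$ has mass at least $c\Delta/\sqrt r$ under the first distribution, and none under the second. Thus $\Delta\leqslant C\sqrt{r/\chi}$, which is less than $\sqrt r/2$. Points $r<K^{1/3}$ are covered by the case $r=K^{1/3}$. This gives the lower bound.

**Proposition 3.** *For large $K$ and $0\leqslant r\leqslant K-K^{4/5}$, the interval $[r,\,r+CK^{5/6}(K-r)^{-1/2}]$ contains a binding node. In particular $D\geqslant cK^{2/3}$.*

## 5. Number of binding nodes, upper bound

By Lemma 1(i), an upper bound on $D$ follows from one on the number of oscillations of $g$. Jensen's formula provides this, once we know that $|g'|$ is not too small between consecutive zeros. We first find a point near $K$ where $|g'|$ is fairly large, and then carry that information to the left.

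### 5.1. Preliminaries

The following two lemmas are proved in Appendix A. The first is a form of the monotonicity of ratios of generalized Vandermonde determinants due to Khare and Tao [10]. Ratios are extended to $Z$ by continuity, and the *slope* of a positive function $F$ is $uF'(u)/F(u)$.

**Lemma 4.** *The ratio $P_{y',Z}/P_{y,Z}$ is positive, and its slope lies between $\min_j(y_j'-y_j)$ and $\max_j(y_j'-y_j)$.*

Given integers $0\leqslant y_0<\cdots<y_{k+1}$ and a set $Z$ of $k$ positive numbers, define
$$R:=P_{(y_1,\ldots,y_{k+1}),Z}\big/P_{(y_0,\ldots,y_k),Z}.$$
Lemma 4 and the uniqueness of $P_{y,Z}$ have an immediate consequence.

**Corollary 5.** *The slope of $R$ is at least $1$ and at most the largest gap $y_i-y_{i-1}$. For positive $z\notin Z$,*
$$P_{(y_0,\ldots,y_{k+1}),Z\cup\{z\}}=P_{(y_0,\ldots,y_k),Z}\cdot\big(R-R(z)\big).\tag{17}$$

The largest gap is too crude a bound for us, because our gap estimates deteriorate near $K$. The second lemma says that, up to a polynomial factor, only the gaps seen so far matter.

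**Lemma 6.** *Let $0<u<v$, and let $j-1$ be the number of points of $Z$ in $(0,v]$. Then*
$$R(v)/R(u)\leqslant y_{k+1}\,(v/u)^{\delta},\qquad\delta:=\max_{1\leqslant i\leqslant j}(y_i-y_{i-1}).$$

We apply these results with the block ends $s_j$ as exponents. By Proposition 3 and Lemma 1(i), $N\geqslant2$. Put $\delta_j:=\max_{0\leqslant i\leqslant j}(s_i-s_{i-1})$. Lemma 1(iv) and the gap bounds of Section 4 give
$$\delta_j\leqslant C\kappa\ \text{ if }s_j\leqslant K,\qquad\qquad\delta_j\leqslant\frac{CK^{5/6}}{\sqrt{K-r}}\ \text{ if }s_j\leqslant r\leqslant K-2K^{4/5}.\tag{18}$$
Beyond $K$, only $\eta_{L-2}$ and $\eta_{L-1}$ can be nonzero, so $s_{N-2}\leqslant K$.

### 5.2. A point where the twist is not flat

**Lemma 7.** *Let $\omega:=\exp(-3K^{1/5})$. There is $v_0\in[K-K^{3/5},K+\kappa]$ with $v_0<t$ such that $|g'|\geqslant\omega$ on $[v_0-2\omega,v_0]$, and such that*
$$q:=\max\big\{N-2,\ \#\{j:z_j<v_0\}\big\}$$
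*satisfies $s_q\leqslant2K$ and $\delta_q\leqslant C\kappa$.*

*Proof.* By (14), $g\geqslant\gamma/2$ somewhere in $[K-K^{3/5},K]$. For the bound on $g'$ it suffices to find $v_0$ with $|g'(v_0)|\geqslant\exp(-2K^{1/5})$ and $g\leqslant\mathscr E$ on $[0,v_0+1]$, since then $|g''|\leqslant\mathscr E$ on $[0,v_0]$.

∘ Suppose $L-1\leqslant K+10\kappa$. Then $s_N\leqslant2K$, and $\delta_N\leqslant C\kappa$ by Lemma 1(iv). From $g_1(K-\sqrt K)\leqslant C$ and (3) we get $\vartheta_{L-1}\leqslant\mathscr E$. So $g\leqslant\mathscr E$ on $[0,\infty)$, and $g(K+\varepsilon_0K^{3/5})=o(1)$.

Assume that $|g-g(K)|\leqslant\exp(-K^{1/5})$ on $[K-K^{3/5},K]$. Then $g(K)\geqslant\gamma/3$, whereas (T) with $\chi=K^{1/5}$ and $\varrho=K^{3/5}$ gives $g(K)=o(1)$. So the assumption is false, and the mean value theorem provides $v_0\leqslant K$.

∘ Suppose $L-1>K+10\kappa$. By (9), $t$ exceeds the geometric mean of $K+1,\ldots,L-1$, so $t>K+4\kappa$. Restricting the integral $b_K=a$ to $[K+2\kappa,K+2\kappa+1]$ gives $g_1(K+2\kappa)\leqslant C\log^2K$. As $(\log g_1)'\geqslant4\kappa/K$ on $(0,K+2\kappa]$, we have $g_1=o(1)$ on $[0,K+\kappa]$. With (10), $g(K+\kappa)=o(1)$. Hence $g'(v_0)\leqslant-1/K$ for some $v_0\in[K-K^{3/5},K+\kappa]$.

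If $g$ were nonincreasing beyond $K+\kappa$, we would have $b_{L-1}\leqslant m+o(1)$. So $g'$ is positive somewhere beyond $v_0$, and it is eventually negative. At least two zeros therefore exceed $v_0$. Thus $q=N-2$, and (18) applies. ∎

### 5.3. Size of the oscillations

Call $i\geqslant1$ *admissible* if $z_{i+1}\leqslant K-4K^{4/5}$, and fix such an $i$. Put $I_i:=(z_i,z_{i+1})$ and $J:=[v_0-2\omega,v_0-\omega]$. Let $G(u):={\rm e}^ug'(u)$, a polynomial. We use three sums with top coefficient $1$:

| sum | exponents | zeros |
|---|---|---|
| $P$ | $s_0,\ldots,s_q$ | $z_1,\ldots,z_q$ |
| $S$ | $s_0,\ldots,s_{q-2}$ | $z_1,\ldots,z_q$, except $z_i,z_{i+1}$ |
| $\tilde S$ | $s_0,\ldots,s_{N-2}$ | the sign changes of ${\rm d}\varphi$, except $z_i,z_{i+1}$ |

By (7), $\int u{\rm e}^{-u}\tilde S\,{\rm d}\varphi\geqslant0$. On the other hand, $\tilde S\,{\rm d}\varphi\leqslant0$ outside $I_i$. The single interval $I_i$ must therefore outweigh all the rest, and in particular
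$$\int_Ju\,\big|\tilde S/G\big|\,w\,(g')^2\,{\rm d}u\leqslant\int_{I_i}u\,\big|\tilde S/G\big|\,w\,(g')^2\,{\rm d}u.\tag{19}$$
To exploit this we compare $|\tilde S/G|$ at $u\in I_i$ and at $v\in J$, in three steps.

∘ *From $G$ to $P$.* Write $G=G_0+\cdots+G_N$ according to the blocks. Consider the determinant whose rows are $(G_0(x),\ldots,G_N(x))$ for $x=z_1,\ldots,z_N,u$. By multilinearity it is, up to sign, a positive combination of the sums $P_{y,\{z_1,\ldots,z_N\}}(u)$ with $y_j$ in block $j$. So it is not identically zero, and its first $N$ rows have rank $N$. Hence it is a multiple of $G(u)$.

All these exponent vectors satisfy $y_j\leqslant s_j$. By Lemma 4, $|G/P_{(s_0,\ldots,s_N),\{z_1,\ldots,z_N\}}|$ is nonincreasing. The zeros $z_{q+1},\ldots,z_N$ exceed $v_0$, so by (17) each of them contributes a factor whose modulus decreases on $(0,v_0)$. Thus
$$|G(v)/G(u)|\leqslant|P(v)/P(u)|.$$

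∘ *From $P$ to $S$.* Applying (17) twice gives $P=S\,(R_1-R_1(z_{i+1}))(R_2-R_2(z_i))$. Here $R_1$ and $R_2$ are formed from the exponents $s_0,\ldots,s_q$ and $s_0,\ldots,s_{q-1}$, respectively, and from subsets of $\{z_1,\ldots,z_q\}$. Their slopes are at least $1$. So for $R\in\{R_1,R_2\}$ and $z\in\{z_i,z_{i+1}\}$ we have $|R(u)-R(z)|\geqslant R(u)|u-z|/K$, while $0<R(v)-R(z)\leqslant R(v_0)$. Hence
$$\Big|\frac{P(v)}{P(u)}\Big|\leqslant\Big|\frac{S(v)}{S(u)}\Big|\,\frac{K^2\,\Gamma(u)}{(u-z_i)(z_{i+1}-u)},\qquad\Gamma(u):=\frac{R_1(v_0)R_2(v_0)}{R_1(u)R_2(u)}.$$

∘ *From $S$ to $\tilde S$.* By (17), $\tilde S/S$ is a product of at most two factors $R-R(z)$, with $z\geqslant v_0$. Each satisfies
$$\frac{R(z)-R(v)}{R(z)-R(u)}\geqslant1-\frac vz\geqslant\frac{\omega}{2K}.$$

Insert the three bounds into (19), taking for $v$ the minimizer of $|\tilde S/G|$ on $J$. As $w\geqslant c$ on $J$ and $w\leqslant C$ on $I_i$, Lemma 7 gives
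$${\rm e}^{-CK^{1/5}}\leqslant\int_{I_i}\frac{\Gamma(u)\,g'(u)^2}{(u-z_i)(z_{i+1}-u)}\,{\rm d}u.$$
On $I_i$ we have $|g''|\leqslant C$, so $|g'(u)|\leqslant C\sqrt{(u-z_i)(z_{i+1}-u)}$. The reciprocal of this square root has integral $\pi$ over $I_i$. Hence there is a point $r_i\in I_i$ with
$$\Gamma(r_i)\,|g'(r_i)|\geqslant{\rm e}^{-CK^{1/5}}.\tag{20}$$
The slopes of $R_1$ and $R_2$ are at most $\delta_q\leqslant C\kappa$. This gives a first bound, for every admissible $i$:
$$|g'(r_i)|\geqslant\big(r_i/(3K)\big)^{C\kappa}.\tag{21}$$

To improve (21) with Lemma 6, we need to know that $s_i$ is not far to the right of $z_i$.

**Lemma 8.** *Let $A\geqslant K^{1/3}$, $x\geqslant1$ and $\Delta>0$ satisfy $x+\Delta\leqslant K_1$ and $\Delta^2/(x+\Delta)\geqslant A\log^2K$. If $i$ is admissible, $r_i\leqslant x$ and $|g'(r_i)|\geqslant(r_i/(3K))^A$, then $s_{i-1}\leqslant x+\Delta$.*

*Proof.* Let $\Upsilon:=\sum_{\ell>x+\Delta}|\eta_\ell|\pi_\ell$. By Lemma 2, (3) and (12), $\Upsilon(x)\leqslant\mathscr E\exp(-\frac15A\log^2K)$. Since $\Delta\geqslant A$, the function $u^{-A}\Upsilon(u)$ increases on $(0,x]$. Therefore
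$$\Upsilon(r_i)\leqslant(r_i/x)^A\,\Upsilon(x)<|g'(r_i)|.$$
So the partial sums of $\sum_\ell\eta_\ell\pi_\ell(r_i)$ have constant sign from index $\lfloor x+\Delta\rfloor$ on.

Laguerre's rule [12, Part V] bounds the number of zeros of $G$ in $(0,r_i)$ by the number of sign changes of these partial sums. (It is Descartes' rule for the power series $G(r_i\xi)/(1-\xi)$.) Taking partial sums does not increase the number of sign changes. As $G$ has $i$ zeros in $(0,r_i)$, the sequence $(\eta_\ell)_{\ell\leqslant x+\Delta}$ changes sign at least $i$ times. ∎

Let $K/2\leqslant x\leqslant K-4K^{4/5}$, and let $\nu$ be the number of zeros of $g'$ in $(0,x]$. If $\nu\geqslant2$, apply Lemma 8 to the index $\nu-1$, using (21), $A=C\kappa$ and $\Delta=K^{4/5}$. This gives $s_{\nu-2}\leqslant x+K^{4/5}$.

Since $\delta_q\leqslant C\kappa$, it follows that $s_j\leqslant x+2K^{4/5}$ for all $j\leqslant\min\{\nu+1,q\}$. This also holds when $\nu\leqslant1$. By (18) and Lemma 6, both $R=R_1$ and $R=R_2$ satisfy
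$$\log\frac{R(x)}{R(u)}\leqslant\log(2K)+\frac{CK^{5/6}}{\sqrt{K-x}}\,\log\frac xu\qquad(0<u<x).$$

Use this along the points $x_k:=K(1-2^{-k})$, $k\geqslant1$, as long as $x_k\leqslant K-4K^{4/5}$. The increments of $\log R$ are bounded as follows.

- From $u<x_1$ to $x_1$, the increment is at most $\log(2K)+CK^{1/3}\log(K/u)$.
- From $x_{k-1}$ to $x_k$, it is at most $\log(2K)+CK^{1/3}2^{-k/2}$. There are $O(\log K)$ such steps.
- From the last $x_k$ to $v_0$, the slope bound $C\kappa$ gives at most $C\kappa K^{-1/5}=o(K^{1/3})$.

Thus $\Gamma(u)\leqslant(3K/u)^{CK^{1/3}}$ for $u\in I_i$. By (20), for every admissible $i$,
$$|g'(r_i)|\geqslant\big(r_i/(3K)\big)^{CK^{1/3}}.\tag{22}$$

### 5.4. Counting the oscillations

By Jensen's formula, an entire function $H$ with $H(r)\neq0$ has at most $\log_2\big(\max_{|\zeta-r|\leqslant2\varrho}|H(\zeta)|/|H(r)|\big)$ zeros within distance $\varrho$ of $r$. We count the zeros of $g-\gamma$ in three ranges. In the first two it suffices, by Rolle's theorem, to count those of $g'$.

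∘ *The range $(0,K^{2/3}]$.* If $z_{i+1}\leqslant K^{2/3}$, apply Lemma 8 with (22) and $x=\Delta=K^{2/3}$. It gives $i-1\leqslant s_{i-1}\leqslant2K^{2/3}$.

∘ *The range $[K^{2/3},K-4K^{4/5}]$.* For $x$ in this range put $\chi:=K^{1/3}\log(3K/x)$ and $\varrho:=\sqrt{\chi x}$. Then $\varrho=o(x)$ and $\varrho\leqslant CK^{2/3}$. Cut the part of the range in $[x,2x]$ into at most $Cx/\varrho$ pieces of length at most $\varrho$.

A piece with two or more zeros contains a point $r_i$, and $|g'(r_i)|\geqslant{\rm e}^{-C\chi}$ by (22). By (4), $|g'|\leqslant{\rm e}^{C\chi}$ within distance $2\varrho$ of $r_i$. So each piece has at most $C\chi$ zeros, and together they have at most $C\sqrt{\chi x}$. Summing over dyadic $x$ gives at most
$$CK^{2/3}\sum_{k\geqslant0}2^{-k/2}\sqrt{k+1}\leqslant CK^{2/3}.$$

∘ *The range $[K-4K^{4/5},\infty)$.* Apply Rolle's theorem to $(g-\gamma)/\pi_{L-1}$. Between any two zeros of $g-\gamma$ there is then a zero of
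$$H(u):=\frac{(L-1-u)(g(u)-\gamma)-ug'(u)}{L-1-K}=\sum_{\ell\leqslant K}\frac{L-1-\ell}{L-1-K}\,\vartheta_\ell\pi_\ell(u)-\gamma\,\frac{L-1-u}{L-1-K}.$$
The possibly large entry $\vartheta_{L-1}$ has dropped out, and the coefficients in the sum are at most $CK^{3/2}$.

At the two points $K+K^{3/5}$ and $K+2K^{3/5}$ the sum is $o(1)$. At one of them the linear term has modulus at least $\gamma/3$. Jensen's formula at that point, with $\varrho=5K^{4/5}$ and (4), shows that $H$ has at most $CK^{3/5}$ zeros in $[K-4K^{4/5},K+K^{4/5}]$. Further to the right, every $\pi_\ell$ with $\ell\leqslant K$ is strictly convex, so $H$ has at most two more zeros.

In total $g-\gamma$ has at most $CK^{2/3}$ positive zeros, and Lemma 1(i) yields $D\leqslant CK^{2/3}$. For bounded $K$, both $D$ and $L_t$ are bounded by Proposition 2. Combining this with Propositions 1–3, we arrive at the main result.

**Proposition 4.** *Consider the unit-rate tandem with a common level $a$, under the Assumption of Section 2.1. There are constants $c,C>0$, depending only on $\lambda$, $a$ and the job-size distribution, such that*
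$$c\,L_t^{2/3}\leqslant D\leqslant C\,L_t^{2/3}\qquad\text{for all }L\geqslant1\text{ and }t\in(0,\infty].$$
*Consequently $\lim_{n\to\infty}\log\Sigma_n/\log n=D/2$ is of order $L_t^{2/3}$, uniformly in $L$ and $t$.*

**Example 1.** For $t\leqslant L/{\rm e}$ we have $D=1$. For $t\geqslant L-1$ we have $L_t=L$, so that $D$ is of order $L^{2/3}$.

To see the transition, take $t=L/{\rm e}+s$ with $C\log L\leqslant s\leqslant L$, where $C$ and $L$ are large. By Stirling's formula, $\log(t^{L-1}/(L-1)!)$ is of order $s$. For $1\leqslant\ell\leqslant t$, the quantity $\log(t^\ell/\ell!)$ is of order $\ell\log({\rm e}t/\ell)$. Hence $L_t$ is of order $s/\log({\rm e}L/s)$, and $D$ is of order
$$\left(\frac{s}{\log({\rm e}L/s)}\right)^{2/3}.$$

The threshold has a simple interpretation. When $t$ is well below $L$, the last node can only be filled by a very large amount of fluid arriving near time $0$. That fluid also fills every node not counted in (1), at no extra cost. For $t\leqslant L/{\rm e}$ these are all the other nodes.

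**Remark 1.** Under $\mathbb Q$ the ages of the jobs have intensity $n\lambda\beta(g(u))$. This function is monotone for a single node, and is plotted for two-node tandems in [2]. By Lemma 1 it has between $D-3$ and $2D$ local extrema in $(0,t)$. For large $L_t$ it thus oscillates of the order of $L_t^{2/3}$ times.

## 6. Discussion and concluding remarks

We have determined the order of the exponent $D$ for a tandem of identical nodes with a common overflow level. The same number governs the polynomial prefactor of $p_n(a)$ and the cost of exponential twisting. We have not shown that $D/L^{2/3}$ converges in steady state.

The statements on $\Sigma_n$ concern $n\to\infty$ with $L$ and $t$ fixed. By Lemma 3, the oscillations of the twist on $[1,K/2]$ have size at most $\exp(-cK^{1/3})$ for large $K$. This suggests that in a long tandem $n$ must be very large before the power $n^{D/2}$ is visible. The cost when $L$ grows with $n$ remains open.

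Equal rates were used in the dilation identity behind Lemma 3, and in the homogeneity behind Lemma 6. Descartes' rule has counterparts for general totally positive kernels [9], so part of Section 3.1 may carry over to other tandems. The order of $D$ for unequal rates is a natural next question.

## Appendix A

**Proof of Lemma 4.** Both sums have top coefficient $1$ and the same simple zeros, so the ratio is positive. Adding a constant to all exponents multiplies a sum by a power of $u$. It therefore suffices to show that the ratio is nondecreasing when $y\leqslant y'$ coordinatewise.

Raising the exponents one at a time, from the top down, we may assume that $y$ and $y'$ differ only in position $j$. Write $P$ and $\tilde P$ for the corresponding sums. For any constant $x$, the sum $\tilde P-xP$ has at most $k+2$ terms. So it has at most one positive zero in addition to $Z$, counting multiplicity. Hence $\tilde P/P$ is injective, and thus monotone.

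If $j=k$, the ratio tends to $\infty$, so it increases. If $j<k$, it tends to $1$. In that case $\tilde P-P$ vanishes on $Z$ and has at most $k+1$ terms, so its coefficients alternate. The exponent $y'_j$ occupies position $j+1$ in it, with a coefficient of sign $(-1)^{k-j}$. Its top coefficient is therefore negative. So the ratio approaches $1$ from below, and again it increases. ∎

**Proof of Lemma 6.** For $x=(x_0,\ldots,x_k)$ with distinct positive entries and exponents $e_0<\cdots<e_k$, let $\Psi_e(x):=\det(x_p^{e_l})_{p,l}$. As a function of one $x_p$, it is a nonzero multiple of the sum with exponents $e$ that vanishes at the other entries. Write $\partial_p:=x_p\,\partial/\partial x_p$, and consider the matrix
$$W_{pl}:=\partial_p\,\frac{\partial}{\partial e_l}\log|\Psi_e(x)|.$$
This matrix is doubly stochastic. Its entries are nonnegative by Lemma 4. Its rows sum to $1$, because adding $s$ to all exponents multiplies $\Psi_e$ by $\prod_px_p^s$. Its columns sum to $1$, because $\Psi_e$ is homogeneous of degree $\sum_le_l$.

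Let $y^{(l)}$ be $(y_0,\ldots,y_{k+1})$ with $y_l$ deleted, and put $E_l:=\Psi_{y^{(l)}}/\Psi_{y^{(k+1)}}$. Each $E_l$ is positive and symmetric, and nondecreasing in every variable by Lemma 4. The function $E_0(Z,\cdot)$ is a constant multiple of $R$.

The vector $y^{(0)}-y^{(j)}$ has entries in $[1,\delta]$ in positions $0,\ldots,j-1$, and zeros elsewhere. So $E_0/E_j$ has slope at most $\delta$ in each variable. It remains to prove that
$$E_j(Z,v)\leqslant y_{k+1}\,E_j(Z,0+).\tag{23}$$
By continuity from the right we may assume $v\notin Z$. Let $x_0<\cdots<x_k$ list the points of $Z\cup\{v\}$, so that $v=x_{j-1}$.

In a doubly stochastic matrix, the columns $0,\ldots,j-1$ have total mass $j$. At most $j-1$ of this lies in the rows $0,\ldots,j-2$. Integrating $W$ along the segment from $y^{(j)}$ to $y^{(0)}$ therefore gives
$$\sum_{p\geqslant j-1}\partial_p\log(E_0/E_j)\geqslant1.\tag{24}$$

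As functions of $x_p$, all the $\Psi_{y^{(l)}}$ lie in the space of sums with exponents $y_0,\ldots,y_{k+1}$ that vanish at the other $k$ entries. This space is two-dimensional, and is spanned by $\Psi_{y^{(0)}}$ and $\Psi_{y^{(k+1)}}$. Hence $E_j=\alpha_p+\alpha_p'E_0$, with $\alpha_p$ and $\alpha_p'$ independent of $x_p$. Consequently
$$\partial_p\log(E_0/E_j)=\frac{\alpha_p}{E_j}\,\partial_p\log E_0.$$

Since $E_0\to0$ as $x_p\downarrow0$, the number $\alpha_p$ is the limit of $E_j$ as $x_p\downarrow0$. By symmetry and monotonicity, $\alpha_p\leqslant\alpha_{j-1}=E_j(Z,0+)$ for $p\geqslant j-1$. The terms $\partial_p\log E_0$ are nonnegative, and by homogeneity they sum to $y_{k+1}-y_0$. Inserting these facts into (24) gives
$$1\leqslant\frac{E_j(Z,0+)}{E_j(Z,v)}\,(y_{k+1}-y_0),$$
which implies (23). ∎
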